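# A PRODUCT MEASURE PROOF OF DOKSUM'S THEOREM ON NEUTRAL RANDOM PROBABILITIES

Claude

*Autonomous unpublished manuscript*

Doksum showed that if a random distribution function $F$ on the real line is neutral to the right, then so is its posterior given a sample. He also found the posterior laws of the normalized increments over points $t_1<\cdots<t_k$ with $F(t_k)<1$ a.s. Both results are derived here from one identity between product measures, valid for every sample size. The posterior laws are read off by taking a Radon–Nikodym derivative of that identity.

*AMS subject classifications.* Primary 60G57; Secondary 62C10, 62G99.

*Key words and phrases.* Neutral to the right, posterior distributions, random measures, conditional independence.

**1. Introduction and summary.** Doksum (1974) introduced the random distribution functions $F$ that are neutral to the right. Roughly, these are the ones for which the ratios

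$$V_j(F)=\frac{F(t_j)-F(t_{j-1})}{1-F(t_{j-1})},\qquad j=1,\dots,k, \tag{1.1}$$

are independent for any $-\infty=t_0<t_1<\cdots<t_k$. His main result (Theorem 4.2) makes two assertions about a sample from such an $F$:

(a) if $F(t_k)<1$ a.s., the ratios (1.1) remain independent given the sample, and the posterior law of $V_j(F)$ is given by a formula involving only the observations in $(t_{j-1},t_j]$ and the number of observations beyond $t_j$;

(b) the posterior distribution of $F$ is neutral to the right.

If the sample is recorded only through the number of observations in each cell $(t_{j-1},t_j]$, posterior independence is easy. The likelihood is $\prod_j V_j^{n_j}(1-V_j)^{m_j}$, and Bayes' formula applies. The difficulty lies with exact observations. Their positions within a cell carry further information about $V_j$, and the model is in general undominated, so there is no likelihood function.

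The proof below keeps the easy argument and changes the object to which it is applied. In Section 2 the number $V_j$ is replaced by a random measure $Q_j$ on the $j$th cell, of total mass $V_j$. These measures are independent. Once each observation is assigned to a cell, the conditional law of the exact sample is

$$\bigotimes_j\,(1-V_j)^{m_j}Q_j^{\,n_j}, \tag{1.2}$$

where the powers of $Q_j$ are product measures. In Section 3 we take expectations in (1.2) and use the fact that the density of a product measure is the product of the densities. This gives

(a′) assertion (a), with its formulas, using only the theorems of Fubini and Radon–Nikodym; and

(b′) assertion (b), after a routine passage from rational to real $t_j$. Here $F$ may reach one at a finite point, and a single exceptional set of samples serves for all choices of the $t_j$.

No result of Doksum's paper is used.

The closest earlier argument is Doksum's own. He states the posterior, verifies it for one observation by two integrations, and obtains independence for larger samples by induction. He then verifies the marginal formulas for general $n$ by a further computation, with separate cases for empty and occupied cells. That computation splits the law of the sample into three factors. This splitting and his formula (4.8) for grouped data are the antecedents of (1.2). The shortest route to (b) that I know of is the one I recall from Dey, Erickson and Ramamoorthi (2003) and Ghosh and Ramamoorthi (2003, Chapter 10). It applies the grouped-data argument on finer and finer partitions and reaches the exact posterior by martingale convergence, which leaves the formulas in (a) to be identified. Here the factorization is applied once, to the exact data. There is no approximation of the sample, no martingale, no induction and no separate case for empty cells, and the same equation yields both the independence and the formulas.

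The principle that independent parameters stay independent under a factorized likelihood is classical; see Freedman (1963) and Fabius (1964) for tailfree priors and Spiegelhalter and Lauritzen (1990) for graphical models. Hakizamungu and Rolin (2003) base a treatment of censored data on prior and posterior independence properties. Balan (2004) extends Doksum's closure result to general sample spaces through a Markov property, and she too factorizes the law of the sample over products of cells. Hjort (1990), Kim (1999) and James (2006) describe the posterior in terms of Lévy measures. Those descriptions go beyond Doksum's theorem and are not reproved here.

**2. Neutral processes on a partition.** Let $P$ be a random probability on the real line $R$. As in Section 4 of Doksum (1974), we work with a version whose realizations are probability measures. Put $F(t)=P((-\infty,t])$ and $S=1-F$. The finite dimensional distributions of $S$ determine the law of $P$.

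A *grid* is a finite set of reals $t_1<\cdots<t_k$. We set $t_0=-\infty$ and $S(t_0)=1$. The *cells* of the grid are $I_j=(t_{j-1},t_j]$ for $j\le k$, and $I_{k+1}=(t_k,\infty)$. Equality in law is written $=_{\mathscr L}$.

DEFINITION 2.1. $F$ is *neutral to the right* if for every grid there are independent random variables $V_1,\dots,V_k$ with values in $[0,1]$ such that

$$\big(S(t_j)\big)_{j\le k}=_{\mathscr L}\Big(\prod_{i\le j}(1-V_i)\Big)_{j\le k}. \tag{2.1}$$

This is Doksum's Definition 3.1. He asks only that $V_j\ge0$, but replacing $V_j$ by $\min(V_j,1)$ leaves the products a.s. unchanged, since they are nonnegative.

LEMMA 2.1. *Let $F$ be neutral to the right, and take a grid with $\Pr(S(t_k)>0)>0$. There are independent random measures $Q_1,\dots,Q_{k+1}$ on $I_1,\dots,I_{k+1}$, with total masses $V_j\le1$ and $V_{k+1}=1$, such that*

$$P=_{\mathscr L}\sum_{j=1}^{k+1}(1-V_1)\cdots(1-V_{j-1})\,Q_j. \tag{2.2}$$

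PROOF. Choose the $Q_j$ independently, giving $Q_j$ the conditional law of $P(\,\cdot\cap I_j)/S(t_{j-1})$ given $S(t_{j-1})>0$. Put $Z_j(s)=1-Q_j((t_{j-1},s])$. The sum in (2.2) is a probability, and its mass to the right of $s\in I_j$ is

$$Z_1(t_1)\cdots Z_{j-1}(t_{j-1})\,Z_j(s). \tag{2.3}$$

Now apply (2.1) to any grid $T$ containing the given one, and group the factors by the cells $I_j$. This represents $(S(s))_{s\in T}$, in law, in the same form (2.3), with independent vectors $Z_j'$ indexed by $T\cap I_j$ in place of the $Z_j$. Since $Z_j'$ is independent of the product preceding it, its law is the conditional law of $S(\cdot)/S(t_{j-1})$ on $T\cap I_j$ given $S(t_{j-1})>0$. By construction, this is also the law of $Z_j$ on $T\cap I_j$. So the two sides of (2.2) have the same finite dimensional distributions. ∎

**3. The posterior distribution of a neutral process.** Let $X=(X_1,\dots,X_n)$ be a sample from $P$, so that its conditional law given $P$ is the product measure $P^n$. Let $\Pi_x$ be a regular conditional distribution of $P$ given $X=x$. For a given grid, let $X^{(j)}$ be the list of all observations that fall in $I_j$, in the order of their indices. Let $N_j$ be its length, and put $M_j=\sum_{i>j}N_i$.

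We take $0^0=1$. We regard $R^0$ as a single point, and the zeroth power of any measure as the unit mass at that point. When $F(t_k)<1$ a.s., define finite measures on $R^r$ by

$$H_{A,m,t_j}(B)=E\big[1_A(V_j(F))\,S(t_j)^m\,P^r(B)\big],\qquad \beta_{m,t_j}=H_{R,m,t_j}, \tag{3.1}$$

for $j\le k$, Borel sets $A$ and integers $m,r\ge0$. These are the measures in Doksum's (4.10), except that $r=0$ is allowed. Clearly $H_{A,m,t_j}\le\beta_{m,t_j}$.

THEOREM 3.1 (Doksum). *Let $F$ be neutral to the right.*

(a) *For any grid with $F(t_k)<1$ a.s., the variables $V_1(F),\dots,V_k(F)$ are conditionally independent given $X$. For each $j\le k$ and each Borel set $A$,*

$$\Pr(V_j(F)\in A\mid X)=\Pr(V_j(F)\in A\mid X^{(j)},M_j)=\frac{dH_{A,M_j,t_j}}{d\beta_{M_j,t_j}}(X^{(j)})\quad\text{a.s.}, \tag{3.2}$$

*where the derivative is taken on $R^{N_j}$. In particular, on the event $\{N_j=0,\ M_j=m\}$ the common value is*

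$$\frac{E\big[1_A(V_j(F))\,(1-F(t_j))^m\big]}{E\big[(1-F(t_j))^m\big]}. \tag{3.3}$$

(b) *For almost every $x$ under the law of $X$, $F$ is neutral to the right under $\Pi_x$.*

PROOF. Fix a grid with $\Pr(S(t_k)>0)>0$. Only the joint law of $P$ and $X$ matters. We may therefore assume that $P$ equals the sum in (2.2) and that $X$ has conditional law $P^n$ given $Q_1,\dots,Q_{k+1}$. Then

$$S(t_j)=(1-V_1)\cdots(1-V_j),\qquad j\le k. \tag{3.4}$$

The finitely many products of $n$ cells partition $R^n$. Let $C$ be one of them. On $\{X\in C\}$ the counts $N_j,M_j$ have fixed values $n_j,m_j$. Grouping the coordinates by cells identifies $C$ with $\prod_j I_j^{n_j}$ and $X$ with $(X^{(1)},\dots,X^{(k+1)})$. By (2.2), a coordinate in $I_j$ contributes to $P^n$ one factor $Q_j$ and one factor $1-V_i$ for each $i<j$. Hence

$$P^n=\bigotimes_{j=1}^{k+1}(1-V_j)^{m_j}Q_j^{\,n_j}\qquad\text{on } C.$$

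Multiply by $\prod_j1_{A_j}(V_j)$, with the $A_j$ Borel, and take expectations. Since the $Q_j$ are independent,

$$\Pr(V_j\in A_j\text{ for all }j,\ X\in\cdot\,)=\bigotimes_{j=1}^{k+1}\nu_{j,A_j}\qquad\text{on } C, \tag{3.5}$$

first for rectangles and hence for all Borel subsets of $C$, where

$$\nu_{j,A}(B)=E\big[1_A(V_j)\,(1-V_j)^{m_j}\,Q_j^{\,n_j}(B)\big],\qquad B\subset I_j^{n_j}.$$

When every $A_j$ is $R$, (3.5) says that the law of $X$ on $C$ is $\bigotimes_j\nu_{j,R}$. Take the density of (3.5) with respect to this law. On the left we get a conditional probability, by definition. On the right we get the product of the densities, by Fubini's theorem. Thus

$$\Pr(V_j\in A_j\text{ for all }j\mid X)=\prod_{j=1}^{k+1}\frac{d\nu_{j,A_j}}{d\nu_{j,R}}(X^{(j)})\qquad\text{a.s. on }\{X\in C\}. \tag{3.6}$$

Taking $A_i=R$ for $i\ne j$ shows that the $j$th factor is $\Pr(V_j\in A_j\mid X)$. As $C$ was arbitrary, the $V_j$ are conditionally independent given $X$.

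(a) Here $V_j=V_j(F)$ a.s., by (3.4). On $I_j^{n_j}$ we have

$$S(t_j)^{m_j}P^{n_j}=S(t_{j-1})^{m_j+n_j}\,(1-V_j)^{m_j}Q_j^{\,n_j},$$

and $S(t_{j-1})$ is independent of $Q_j$. So on this set $H_{A,m_j,t_j}=c\,\nu_{j,A}$, where $c=E[S(t_{j-1})^{m_j+n_j}]$ is positive and does not depend on $A$. The $j$th factor in (3.6) is therefore the derivative in (3.2). This derivative is a function of $(X^{(j)},M_j)$ alone, which gives the other equality in (3.2). On the one-point space $R^0$ it is the ratio (3.3).

(b) For every grid we can arrange that (3.4) holds a.s. with the $V_j$ conditionally independent given $X$. Indeed, apply the above to the initial points $t_j$ at which $\Pr(S(t_j)>0)>0$, if there are any, and put $V_j=1$ at the remaining points. The conditional law of $(V_1,\dots,V_k)$ given $X=x$ is then a product for almost every $x$, since this need only be checked on rational rectangles. Hence, for $x$ outside one null set, a representation (2.1) holds under $\Pi_x$ for all rational grids.

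Fix such an $x$, and approach an arbitrary grid from the right by rational grids. The left side of (2.1) converges by right continuity. On the right side, the laws of $V_1,\dots,V_k$ converge weakly along a subsequence, because $[0,1]$ is compact, and their product converges to the product of the limits. Independent variables with these limit laws satisfy (2.1) under $\Pi_x$ for the given grid. ∎

REMARK 3.1. Formulas (3.3) and (3.2) are Doksum's (4.12) and (4.13). He states (4.13) on the event that $X_{i_1},\dots,X_{i_r}$ are the only observations in $I_j$. That fact must be understood as part of the conditioning in his middle term, and the notation $X^{(j)}$ makes it explicit.

To see that it is needed, let $V$ be uniform on $(0,1)$, and let $P$ put masses $\tfrac12,\ \tfrac12V,\ \tfrac12(1-V)$ at $1,2,3$. This $P$ is neutral to the right. Take $t_1=1$, $t_2=2$ and $n=2$, so that $V_2(F)=V$. Given $X=(2,1)$, the density of $V$ is proportional to $v$. Given only $X_1=2$ and $M_2=0$, it is proportional to $v(1+v)$.

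## REFERENCES

[1] Balan, R. M. (2004). Q-Markov random probability measures and their posterior distributions. arXiv:math/0412349.

[2] Dey, J., Erickson, R. V. and Ramamoorthi, R. V. (2003). Some aspects of neutral to right priors. *Internat. Statist. Rev.* **71** 383–401.

[3] Doksum, K. (1974). Tailfree and neutral random probabilities and their posterior distributions. *Ann. Probability* **2** 183–201.

[4] Fabius, J. (1964). Asymptotic behavior of Bayes' estimates. *Ann. Math. Statist.* **35** 846–856.

[5] Freedman, D. A. (1963). On the asymptotic behavior of Bayes' estimates in the discrete case. *Ann. Math. Statist.* **34** 1386–1403.

[6] Ghosh, J. K. and Ramamoorthi, R. V. (2003). *Bayesian Nonparametrics.* Springer, New York.

[7] Hakizamungu, J. and Rolin, J. M. (2003). Bayesian nonparametric duration model with censorship. *Statistica* **63**, no. 2.

[8] Hjort, N. L. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. *Ann. Statist.* **18** 1259–1294.

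[9] James, L. F. (2006). Poisson calculus for spatial neutral to the right processes. *Ann. Statist.* **34** 416–440.

[10] Kim, Y. (1999). Nonparametric Bayesian estimators for counting processes. *Ann. Statist.* **27** 562–588.

[11] Spiegelhalter, D. J. and Lauritzen, S. L. (1990). Sequential updating of conditional probabilities on directed graphical structures. *Networks* **20** 579–605.
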